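# A Direct Proof of Linear Convergence for the Primal-Dual Douglas-Rachford Method with Mismatched Adjoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naldi and Schneppe showed that the primal-dual Douglas-Rachford method converges linearly on strongly convex problems even if the adjoint is replaced by an approximation. Their proof lifts the iteration to a threefold product space and applies the theory of degenerate preconditioned proximal point methods. We prove the theorem in the original variables, using two identities, the Cauchy-Schwarz inequality and Banach's fixed point theorem. The argument covers their whole parameter range and yields the existence of the solution along the way. It also removes one step size condition and triples the constant in the rate. For relaxation parameters above a threshold, the printed rate needs a correction. We prove the corrected rate and show by example that the correction is necessary.

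## 1 Motivation

Let $X,Y$ be real Hilbert spaces and $A\in\mathcal L(X,Y)$. A convex problem $\min_x G(x)+F(Ax)$ is often treated in its saddle point form
$$\min_{x\in X}\max_{y\in Y}\;G(x)+\langle Ax,y\rangle-F^*(y).$$
The primal-dual Douglas-Rachford method [15] applies the splitting scheme of [11] to the optimality system of this problem. In applications such as tomography, one may only have a substitute $V^*$ for $A^*$, where $V\in\mathcal L(X,Y)$. The system on $H=X\times Y$ then becomes
$$0\in\mathcal A\hat u+\mathcal B\hat u,\qquad \mathcal A=\begin{pmatrix}\partial G&0\\0&\partial F^*\end{pmatrix},\quad \mathcal B=\begin{pmatrix}0&V^*\\-A&0\end{pmatrix}.\tag{1.1}$$
With $u^k=(x^k,y^k)$, $s^k=(v^k,w^k)$ and $z^k=(p^k,q^k)$, the method reads
$$\begin{aligned}
u^{k+1}&=J_{\tau\mathcal A}z^k=\big(\operatorname{prox}_{\tau G}(p^k),\operatorname{prox}_{\tau F^*}(q^k)\big),\\
s^{k+1}&=(I+\tau\mathcal B)^{-1}(2u^{k+1}-z^k),\\
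z^{k+1}&=z^k+\theta(s^{k+1}-u^{k+1})=:Tz^k.
\end{aligned}\tag{1.2}$$
For $V\neq A$ the operator $\mathcal B$ is not monotone, so the classical theory does not apply. Other primal-dual methods with such a mismatch are treated in [6, 12, 16].

Naldi and Schneppe [14] analyzed (1.2) in the following setting, which we assume throughout. The functions $G$ and $F^*$ are proper, lower semicontinuous and strongly convex with constants $\gamma_G$ and $\gamma_{F^*}$. There are constants with
$$0<\tilde\mu_i<\mu_i<\gamma_i\quad(i\in\{G,F^*\}),\qquad \tilde\mu_G\tilde\mu_{F^*}\ge\tfrac14\|A-V\|^2,\tag{1.3}$$
and the parameters satisfy
$$0<\tau<c:=\min_i\Big(\frac1{\tilde\mu_i}-\frac1{\mu_i}\Big),\qquad \alpha\ge\frac{\tau}{c-\tau},\qquad 0<\theta<\frac2{1+\alpha}.\tag{1.4}$$
Put $\gamma=(1+\alpha)\tau$, $\lambda=(1+\alpha)\theta\in(0,2)$ and $\Sigma=\operatorname{diag}(\tilde\mu_GI,\tilde\mu_{F^*}I)$. Further, let
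$$\upsilon=\min_i(\gamma_i-\mu_i),\qquad m=\max_i\tilde\mu_i,\qquad \ell=\|\mathcal B+\Sigma\|,\qquad \sigma=\inf_{\|s\|=1}\langle(\mathcal B+\Sigma)s,s\rangle,$$
and
$$\eta=\frac{4\gamma}{27}\min\left\{\frac{\upsilon}{(1+2\alpha)^2},\ \frac{\sigma}{4\gamma^2\ell^2+(\alpha+\gamma m)^2}\right\}.\tag{1.5}$$
Under the additional condition $\tau\|A-V\|<1$, their main theorem [14, Th. 4.9] states that $u^N$ converges linearly to the solution $\hat u$ of (1.1), and that
$$\|u^N-\hat u\|\in\mathcal O\left(\Big(\frac{1+(1-\lambda)\eta}{1+\eta}\Big)^N\right).\tag{1.6}$$

Two details of this statement have to be taken from its proof.

- The rate (1.6) is printed for all $\lambda\in(0,2)$, but it is derived from [14, Cor. 4.8], which requires $\lambda\le 2\frac{1+\eta}{1+2\eta}$. For every pair $(\lambda,\eta)$ above this threshold, there is an instance in which (1.6) fails (Example 4.1). We prove the rate $\lambda-1$ for these pairs.
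- The constant $\sigma$ is written $\sigma_{\min}(\mathcal B+\Sigma)$ in [14]. It is used there as the monotonicity constant, which is how we defined it. With the smallest singular value in its place, (1.6) would be false (Example 4.2).

The proof in [14] rewrites (1.1) as an inclusion on $H^3$ and identifies (1.2) with a degenerate preconditioned proximal point method. It verifies admissibility and strong monotonicity relative to the preconditioner, and returns to $H$ through the reduction theorems of Bredies, Chenchene, Lorenz and Naldi [5]. The existence of $\hat u$ and the effect of relaxation are treated separately.

Our proof keeps the constants of [14] and the scaling by $1+\alpha$, and Lemma 3.1 below corresponds to the strong monotonicity obtained there. The simplification is that both sides of this inequality can be read off from (1.2) directly. No lifted operator, preconditioner, reduction theorem or separate existence theorem is then needed.

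The individual techniques have precedents. Identity (3.2) is the one behind the firm nonexpansiveness of the Douglas-Rachford operator [11]. Compensating weak by strong monotonicity is known from [3, 7, 10]. Direct estimates of the fixed point residual are central to the frameworks [1, 2], which allow operator-valued monotonicity constants; see also [8]. Our last step is the standard disk description of the resolvent of a strongly monotone operator, see [9, Prop. 5.4] and [17].

Apart from [14], the closest linear convergence results are those of Moursi and Vandenberghe [13], for $V=A$ and $\theta=1$, and of Dao and Phan [7]. The latter uses scalar monotonicity constants, which here would require $\min_i\gamma_i\ge\frac12\|A-V\|$. This does not follow from (1.3).

Section 2 relates the fixed points of $T$ to (1.1). Section 3 proves the theorem and derives parameter rules. Section 4 contains the two examples, and Section 5 concludes.

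**Notation.** The spaces $X$ and $Y$ are nonzero, and $H$ carries the product inner product. We use Banach's fixed point theorem and the following textbook facts, see e.g. [4].

- The resolvent $J_{\tau\mathcal A}=(I+\tau\mathcal A)^{-1}$ is single-valued, everywhere defined and nonexpansive.
- The subdifferential of a $\kappa$-strongly convex function is $\kappa$-strongly monotone.
- A bounded linear operator $K$ on $H$ with $\inf_{\|s\|=1}\langle Ks,s\rangle>0$ is invertible (Lax-Milgram).

No result of [14] is used in the proofs.

## 2 Fixed Point Properties

We first check that the iteration is well defined.

**Lemma 2.1.** *We have $\sigma\ge0$, and $I+\tau\mathcal B$ is invertible. Moreover, $J_{\tau\mathcal A}$ maps the set of fixed points of $T$ onto the set of solutions of (1.1).*

*Proof.* For $s=(v,w)$, condition (1.3) gives
$$\begin{aligned}\langle(\mathcal B+\Sigma)s,s\rangle&=\tilde\mu_G\|v\|^2+\tilde\mu_{F^*}\|w\|^2-\langle(A-V)v,w\rangle\\&\ge\big(2\sqrt{\tilde\mu_G\tilde\mu_{F^*}}-\|A-V\|\big)\|v\|\|w\|\ge0.\end{aligned}$$
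Hence $\sigma\ge0$ and $\langle(I+\tau\mathcal B)s,s\rangle\ge(1-\tau m)\|s\|^2$. Since $\tau<c<1/m$, the operator $I+\tau\mathcal B$ is invertible.

By (1.2), $Tz=z$ holds if and only if $z=u-\tau\mathcal Bu$ for $u=J_{\tau\mathcal A}z$. The last claim follows, because $u=J_{\tau\mathcal A}(u-\tau\mathcal Bu)$ is equivalent to $-\mathcal Bu\in\mathcal Au$. ∎

## 3 The Method with Mismatched Adjoint as a Contraction

### 3.1 An Estimate for One Step

Fix $z_1,z_2\in H$, and let $u_j=J_{\tau\mathcal A}z_j$ and $s_j=(I+\tau\mathcal B)^{-1}(2u_j-z_j)$. We denote the differences by
$$z=z_1-z_2,\qquad u=(x,y)=u_1-u_2,\qquad s=(v,w)=s_1-s_2.$$
The vector $a=(z-u)/\tau$ lies in $\mathcal Au_1-\mathcal Au_2$. Strong convexity and the linear system therefore give
$$\langle a,u\rangle\ge\gamma_G\|x\|^2+\gamma_{F^*}\|y\|^2,\qquad z=2u-s-\tau\mathcal Bs.\tag{3.1}$$

**Lemma 3.1.** *The vectors $d=u-s$ and $h=(1+\alpha)z-d$ satisfy*
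$$\langle h,d\rangle\ \ge\ \gamma\big(\upsilon\|u\|^2+\sigma\|s\|^2\big)\ \ge\ 3\eta\|h\|^2.$$

*Proof.* We have
$$\tau\langle a,u\rangle+\tau\langle\mathcal Bs,s\rangle=\langle z-u,u\rangle+\langle2u-s-z,s\rangle=\langle z,d\rangle-\|d\|^2.\tag{3.2}$$
Multiplying by $1+\alpha$ gives $\langle h,d\rangle=\gamma\langle a,u\rangle+\gamma\langle\mathcal Bs,s\rangle+\alpha\|d\|^2$. The condition on $\alpha$ in (1.4) is equivalent to $\alpha\ge\gamma/c$. Together with (3.1) and the definitions of $\upsilon$ and $\sigma$, this yields
$$\begin{aligned}\frac{\langle h,d\rangle}{\gamma}\ge\upsilon\|u\|^2+\sigma\|s\|^2&+\Big[\mu_G\|x\|^2+\tfrac1c\|x-v\|^2-\tilde\mu_G\|v\|^2\Big]\\&+\Big[\mu_{F^*}\|y\|^2+\tfrac1c\|y-w\|^2-\tilde\mu_{F^*}\|w\|^2\Big].\end{aligned}$$
The first bracket is nonnegative, since $\frac1{\mu_G}+c\le\frac1{\tilde\mu_G}$ and, by the Cauchy-Schwarz inequality,
$$\|v\|^2\le\big(\|x\|+\|x-v\|\big)^2\le\Big(\frac1{\mu_G}+c\Big)\Big(\mu_G\|x\|^2+\tfrac1c\|x-v\|^2\Big).$$
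The same argument applies to the second bracket. This proves the first inequality.

For the second, we insert the formula for $z$ from (3.1) into the definition of $h$:
$$h=(1+2\alpha)u-\gamma\mathcal Bs-\alpha s.\tag{3.3}$$
Since $\|\mathcal B\|\le\ell+m$, it follows that
$$\|h\|\le(1+2\alpha)\|u\|+\tfrac12\cdot2\gamma\ell\|s\|+(\alpha+\gamma m)\|s\|.$$
The Cauchy-Schwarz inequality with the vector $(1,\frac12,1)$ gives
$$\|h\|^2\le\tfrac94\Big[(1+2\alpha)^2\|u\|^2+\big(4\gamma^2\ell^2+(\alpha+\gamma m)^2\big)\|s\|^2\Big].$$
Multiplying by $3\eta\ge0$ and using (1.5) completes the proof. ∎

### 3.2 Linear Convergence

For $t\ge0$ let
$$\rho(t)=\max\left\{\frac{1+(1-\lambda)t}{1+t},\ \lambda-1\right\}.$$
The first entry equals $1-\lambda+\frac{\lambda}{1+t}$. Hence $\rho$ is positive and nonincreasing, and $\rho(t)<1$ for $t>0$. The first entry attains the maximum exactly when $\lambda\le2\frac{1+t}{1+2t}$.

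**Theorem 3.2.** *Assume (1.3) and (1.4). Then $T$ is a contraction, (1.1) has a unique solution $\hat u$, and $u^N$ converges linearly to $\hat u$ for every $z^0\in H$. With the fixed point $\hat z$ of $T$, we have*
$$\|u^{N+1}-\hat u\|\le\|z^N-\hat z\|\le\rho(3\eta)^N\|z^0-\hat z\|\qquad(N\ge0).\tag{3.4}$$
*In particular, (1.6) holds if $\lambda\le2\frac{1+\eta}{1+2\eta}$, and $\|u^N-\hat u\|\in\mathcal O\big((\lambda-1)^N\big)$ otherwise.*

*Proof.* In the notation of Section 3.1, put $e=(1+\alpha)z=h+d$ and $r=\frac1{2(1+3\eta)}$. Lemma 3.1 gives $\|h\|^2\le2r\langle h,e\rangle$, which is the same as
$$\|h-re\|\le r\|e\|.$$
By (1.2),
$$(1+\alpha)(Tz_1-Tz_2)=e-\lambda d=(1-\lambda+\lambda r)e+\lambda(h-re).$$
The triangle inequality now shows that
$$\|Tz_1-Tz_2\|\le\big(|1-\lambda+\lambda r|+\lambda r\big)\|z_1-z_2\|=\rho(3\eta)\|z_1-z_2\|.\tag{3.5}$$
If $\sigma>0$, then $\eta>0$ and $T$ is a contraction.

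If $\sigma=0$, choose $\mu_i'\in(\mu_i,\gamma_i)$ and set $\tilde\mu_i'=(c+1/\mu_i')^{-1}$. Then $\tilde\mu_i<\tilde\mu_i'<\mu_i'$. The primed constants satisfy (1.3) and (1.4) with the same $c,\tau,\alpha,\theta$, and they give $\sigma'\ge\min_i(\tilde\mu_i'-\tilde\mu_i)>0$. Since $T$ does not depend on these constants, it is a contraction in this case too.

By Banach's theorem, $T$ has a unique fixed point $\hat z$. By Lemma 2.1, $\hat u=J_{\tau\mathcal A}\hat z$ is the unique solution of (1.1). The nonexpansiveness of $J_{\tau\mathcal A}$ gives the first inequality in (3.4), and hence linear convergence. The second inequality follows from (3.5), and the last assertion from $\rho(3\eta)\le\rho(\eta)$. ∎

### 3.3 Choice of Parameters

Let $\theta\in(0,1)$ and $0<\tau\le(1-\theta)c$. Then $\alpha=\theta^{-1}-1$ satisfies (1.4) and gives $\lambda=1$, so that
$$\|u^N-\hat u\|\in\mathcal O\big((1+3\eta)^{-N}\big).$$
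The step sizes of [14, Th. 4.10] are bounded by $(1-\theta)c$, so that theorem is covered as well.

If no explicit rate is needed, the auxiliary constants can be eliminated.

**Corollary 3.3.** *Instead of (1.3) and (1.4), assume that $\tau>0$, $\theta\in(0,2)$ and*
$$\Big(\frac1{\gamma_G}+\frac{2\tau}{2-\theta}\Big)\Big(\frac1{\gamma_{F^*}}+\frac{2\tau}{2-\theta}\Big)\|A-V\|^2<4.$$
*Then (1.2) is well defined and $u^N$ converges linearly to the unique solution of (1.1).*

*Proof.* By continuity, there are $c>\frac{2\tau}{2-\theta}$ and $\mu_i\in(0,\gamma_i)$ such that $\tilde\mu_i=(c+1/\mu_i)^{-1}$ satisfy (1.3). We have $c>\tau$, and $\alpha=\frac\tau{c-\tau}$ gives $\frac2{1+\alpha}=2-\frac{2\tau}c>\theta$. Thus Theorem 3.2 applies. ∎

Such a $\tau$ exists whenever $\gamma_G\gamma_{F^*}>\frac14\|A-V\|^2$. This recovers the existence and uniqueness result [14, Th. 2.3].

## 4 Examples

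The following examples justify the two comments on (1.6) in Section 1. They play no role in the proof. In both, $X=Y=\mathbb R$ and $\tau=1$.

**Example 4.1 (Large relaxation parameters).** Fix any $\eta_0>0$ and $\lambda$ with $2\frac{1+\eta_0}{1+2\eta_0}<\lambda<2$. Then
$$\Big|\frac{1+(1-\lambda)\eta_0}{1+\eta_0}\Big|<\lambda-1.$$
For small $\alpha>0$, let $A=V=0$, $G(x)=F^*(x)=\frac{x^2}{2\alpha}$, $\theta=\frac\lambda{1+\alpha}$ and
$$\tilde\mu_i=\frac\alpha{1+2\alpha},\qquad\mu_i=1,\qquad\gamma_i=1+\frac{27\eta_0(1+2\alpha)^2}{4(1+\alpha)}.$$
For small $\alpha$ we have $\gamma_i\le1/\alpha$, so these are valid strong convexity constants. Since $c=1+1/\alpha$, conditions (1.3) and (1.4) hold.

Here $\sigma=\ell=m$ and $\gamma m\le\alpha$. The second entry of the minimum in (1.5) is thus at least $m/(8\alpha^2)$, which tends to infinity as $\alpha\to0$. Hence $\eta=\eta_0$ for small $\alpha$. The iteration is
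$$u^{k+1}=\frac{\alpha}{1+\alpha}z^k,\qquad z^{k+1}=\Big(1-\frac\lambda{(1+\alpha)^2}\Big)z^k.$$
For $z^0\ne0$ its exact rate tends to $\lambda-1$ as $\alpha\to0$. So (1.6) fails, and $\lambda-1$ is the best rate in this range that depends only on $\lambda$ and $\eta$. By continuity of the eigenvalues, the failure persists for small $V\neq0$.

**Example 4.2 (The meaning of $\sigma$).** We use the operators of [13, Ex. 5.3]. Let $A=V=L>0$, let $G$ be the indicator function of $\{0\}$, and let $F^*(y)=y^2$. Take $\gamma_i=2$, $\mu_i=1$, $\tilde\mu_i=\frac13$, $\alpha=1$ and $\theta=\frac12$. Then $c=\gamma=2$ and $\lambda=1$, and (1.3) and (1.4) hold.

Both singular values of $\mathcal B+\Sigma$ equal $\sqrt{L^2+1/9}$. With this value in place of $\sigma$, (1.6) would give the rate $1-\frac{1+o(1)}{54L}$ as $L\to\infty$. However, $u^{k+1}=(0,q^k/3)$ and
$$T=I-\tfrac12D,\qquad D=\frac1{3(1+L^2)}\begin{pmatrix}3&-L\\3L&2+L^2\end{pmatrix}.$$
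We have $\det D=\frac2{3(1+L^2)}$ and $\operatorname{tr}D\to\frac13$. For large $L$, the map $T$ therefore has a real eigenvalue $1-\frac{1+o(1)}{L^2}$. Its eigenvector has $q\neq0$, since $(1,0)$ is not an eigenvector of $D$. Started at this vector, $u^N$ tends to $\hat u=0$ at exactly this slower rate.

## 5 Conclusion

The linear convergence of the primal-dual Douglas-Rachford method with mismatched adjoint follows from the identities (3.2) and (3.3). They show that the iteration map is a contraction on $X\times Y$, which settles existence, uniqueness and the rate together. We obtained linear convergence for all parameters admitted in [14], without the condition $\tau\|A-V\|<1$. The bound (3.4), with $3\eta$ in place of $\eta$, implies the rate stated there for every pair $(\lambda,\eta)$ for which that rate is valid in general.
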